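\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}

\title{An Elementary Proof of the Optimal Exploratory Policy\\ for the Regime-Switching Consumption-Investment Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Hu, Li, Li and Zeng on entropy-regularized consumption and investment with regime switching. The theorem says that, for any finite-valued solution $v$ of the exploratory Hamilton--Jacobi--Bellman equation, the optimal policy is the product of a Gaussian investment density and a Gibbs consumption density. Neither monotonicity nor concavity of $v$ is assumed. We read both properties from one inequality, obtained by testing the equation with the uniform density on a box. Optimality and uniqueness then follow from $\ln z\le z-1$. The proof uses no entropy variational formula, no case analysis of divergent integrals and no Lagrange multiplier. As a supplement, we show that the accompanying verification theorem remains true without its growth and martingale hypotheses.
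\end{abstract}

\noindent\textbf{Key words.} Stochastic control, Entropy regularization, Consumption-investment, Regime-switching, Gibbs density

\noindent\textbf{MSC codes.} 93E20, 91G10, 94A17

\section{Introduction}\label{sec:intro}
In Merton's problem \cite{Merton}, an investor chooses consumption and a portfolio to maximize expected utility, and the optimal rules are found from a Hamilton--Jacobi--Bellman (HJB) equation. Alternating market conditions can be modelled by letting a Markov chain drive the coefficients \cite{SC}. When the coefficients are unknown, the investor must also learn. For this purpose Wang, Zariphopoulou and Zhou \cite{WZZ} replaced actions by probability densities and rewarded their entropy, and Wang and Zhou \cite{WZ} applied this formulation to portfolio selection.

Hu, Li, Li and Zeng \cite{HLLZ} combined these ingredients for general utility functions. Their main result \cite[Theorem 2.8, ``Optimal exploratory policy'']{HLLZ} identifies the maximizer in the HJB equation, assuming only that the equation has a finite-valued solution $v$. Their proof has three stages. The entropy variational formula shows that the partition function $\int e^{H/\lambda}$ is finite, where $H$ is the Hamiltonian and $\lambda$ the temperature. This integral is next shown to diverge in each of the cases $v_x<0$, $v_x=0$, $v_{xx}>0$ and $v_{xx}=0$. Finally, a Lagrange multiplier produces the Gibbs density, which is factorized. The companion paper \cite{HLLZ2} also uses a multiplier, and its Proposition 3 gives the signs of $v_x$ and $v_{xx}$ for one risky asset.

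Short treatments of the last stage are known. One is the classical relative entropy argument \cite[Theorems 8.6.1 and 12.1.1]{CT}; for versions in reinforcement learning, see Jia and Zhou \cite[Lemma 13]{JZ} and Ashkarian et al.\ \cite{ACHT}. These start from a Gibbs density that can be normalized, so they leave the first two stages in place. In \cite{WZ,LYYZ} the signs come from an explicit value function, which is not available for general utilities.

This paper removes the first two stages. Its contents are the following.

First, we prove the theorem under its original hypotheses. The uniform density on a box has an entropy that grows logarithmically in the side lengths. The HJB equation bounds the total reward, so long sides must be costly, and this says exactly that $v_x>0$ and $v_{xx}<0$. This one inequality is the simplification. Its mechanism is related to over-exploration, which is known to make some exploratory utility problems ill-posed \cite{CG,DDJZ}. The rest of the proof is the classical argument of \cite{CT}, written out in full and applied directly to the product density.

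Second, we pass from the maximizer in the HJB equation to optimality in the control problem. In \cite[Theorem 2.10, ``Verification theorem'']{HLLZ} this step requires a growth bound on $v$ and conditions on local martingales. We drop both, using the idea of Davis and Norman \cite{DN} of adding a small amount to wealth; see also Herdegen, Hobson and Jerome \cite{HHJ}. The loss of a policy is then expressed as a relative entropy, as is done in other models in \cite{LYYZ,JWYZZ}. The proof of the main theorem does not depend on this supplement.

Section~\ref{sec:model} recalls the model and proves the main theorem. Section~\ref{sec:ver} treats verification, and Section~\ref{sec:con} concludes. The appendices prove a lemma on admissible policies and the verification theorem.

\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal N(\cdot\mid m,\Sigma)$ for the Gaussian density with mean $m$ and covariance $\Sigma$. An action $(c,u)$ consists of a consumption rate and portfolio weights, and lies in $\mathcal A=[0,\infty)\times\R^N$. Integrals without limits are over $\mathcal A$ with respect to $dc\,du$, and the null set $\{c=0\}$ is ignored. We set $0\ln0=0$ and $\KL(p\,\|\,p')=\int p\ln(p/p')$. The constant $C$ may change from line to line.

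\section{Model formulation}\label{sec:model}
We first recall the problem of \cite{HLLZ} and then determine its optimal policy.

\subsection{Exploratory consumption-investment problem}
The regime $\alpha$ is a Markov chain on $\mathcal M=\{1,\dots,D\}$ with generator $(q_{ij})$. The interest rate $r(t,i)$, the volatility $\sigma(t,i)\in\R^{N\times N}$ and the market price of risk $\theta(t,i)\in\R^N$ are bounded and measurable on $[0,T]\times\mathcal M$, with $\sigma\sigma^\top\ge\delta I$ for some $\delta>0$. The utilities $U_1(t,\cdot)$ and $U_2$ are strictly increasing, strictly concave and $C^1$ on $(0,\infty)$. Their derivatives tend to $\infty$ at $0$ and to $0$ at $\infty$, and $U_1$, $U_1'$ are jointly continuous.

\begin{definition}[Admissible policy]\label{def:adm}
A policy $\bpi$ assigns a probability density $\bpi(\cdot\mid t,x,i)$ on $\mathcal A$ to each state $(t,x,i)\in[0,T]\times(0,\infty)\times\mathcal M$. It belongs to the admissible class $\bPi$ if the following conditions hold, with constants independent of the state.
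\begin{itemize}
\item[(i)] The mass of each Borel subset of $\mathcal A$ is a measurable function of the state.
\item[(ii)] For every compact interval $K\subset(0,\infty)$ and $x,y\in K$,
\[
\int(1+c+|u|^2)\,\bigl|\bpi(\cdot\mid t,x,i)-\bpi(\cdot\mid t,y,i)\bigr|\le C_K|x-y|.
\]
\item[(iii)] $\int\bpi\,|\ln\bpi|\le C(1+|\ln x|+x^k)$ for some $k\ge2$.
\item[(iv)] $\int c\,\bpi\le Cx$ and $1/C\le\int|u|^2\bpi\le C$.
\end{itemize}
\end{definition}

Write $\bpi_s=\bpi(\cdot\mid s,X(s),\alpha(s))$, and let $\tilde W$ be a one-dimensional Brownian motion independent of $\alpha$. Starting from $X(t)=x$ and $\alpha(t)=i$, wealth follows
\begin{equation}\label{eq:sde}
dX=\Big(\int\big[X(r+u^\top\sigma\theta)-c\big]\bpi_s\Big)ds
+\Big(\int X^2|\sigma^\top u|^2\,\bpi_s\Big)^{1/2}d\tilde W,
\end{equation}
with coefficients evaluated at $(s,\alpha(s))$. For a temperature $\lambda>0$, the performance functional and the value function are
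\[
J(t,x,i;\bpi)=\E\Big[\int_t^T\Big(\int\big[U_1(s,c)-\lambda\ln\bpi_s\big]\bpi_s\Big)ds+U_2(X(T))\Big],
\qquad V=\sup_{\bpi\in\bPi}J.
\]

\subsection{Optimal exploratory policy}
Let $v(\cdot,\cdot,i)\in C^{1,2}([0,T)\times(0,\infty))$ for each $i$. At a given state $(t,x,i)$, put
\begin{equation}\label{eq:H}
\begin{aligned}
H(c,u)&=xrv_x+U_1(t,c)-cv_x+xv_x\,u^\top\sigma\theta+\tfrac12x^2v_{xx}|\sigma^\top u|^2,\\
F(p)&=\int(H-\lambda\ln p)\,p .
\end{aligned}
\end{equation}
The exploratory HJB equation is
\begin{equation}\label{eq:hjb}
-v_t(t,x,i)=\sup_{\bpi\in\bPi}F\big(\bpi(\cdot\mid t,x,i)\big)+\sum_{j=1}^Dq_{ij}v(t,x,j),
\qquad v(T,x,i)=U_2(x).
\end{equation}
The supremum is over policies, but only their values at one state enter. In \cite{HLLZ} it is treated without comment as a supremum over densities. The next lemma justifies this. It concerns Definition~\ref{def:adm} alone and is proved in Appendix~\ref{app:A}.

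\begin{lemma}[Values of admissible policies]\label{lem:D}
At every state, $\{\bpi(\cdot\mid t,x,i):\bpi\in\bPi\}$ is the set $\mathcal D$ of probability densities $p$ with $\int(c+|u|^2+|\ln p|)\,p<\infty$.
\end{lemma}

Concavity gives $U_1(t,c)\le C(1+c)$, so $F$ is well defined on $\mathcal D$, with values in $[-\infty,\infty)$. As in \cite[Theorem 2.8]{HLLZ}, the optimal exploratory policy below is the maximizer in \eqref{eq:hjb}.

\begin{theorem}[Optimal exploratory policy]\label{thm:main}
Let $v$ be a finite-valued solution of \eqref{eq:hjb}. At every state where the differential equation holds, $v_x>0$, $v_{xx}<0$, and the supremum is attained. The maximizing density is unique up to null sets and equals $\bpi^*(c,u\mid t,x,i)=\bpi_c^*(c)\,\bpi_u^*(u)$. The investment factor is Gaussian,
\begin{equation}\label{eq:piu}
\bpi_u^*(u)=\mathcal N(u\mid m,\Sigma),\qquad
m=-\frac{\sigma^{-\top}\theta\,v_x}{xv_{xx}},\qquad
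\Sigma=\frac{\lambda(\sigma\sigma^\top)^{-1}}{-x^2v_{xx}},
\end{equation}
and the consumption factor is the Gibbs density
\begin{equation}\label{eq:pic}
\bpi_c^*(c)=\frac1Z\,e^{[U_1(t,c)-cv_x]/\lambda},\qquad
Z=\int_0^\infty e^{[U_1(t,c)-cv_x]/\lambda}\,dc<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Fix the state. By Lemma~\ref{lem:D}, the supremum in \eqref{eq:hjb} is $\sup_{\mathcal D}F$, and the equation shows that it is finite.

\medskip\noindent\textbf{Step 1: The signs.}
For $a,\ell>0$, let $p$ be the uniform density on $[1,1+a]\times[-\ell/2,\ell/2]^N$. Its entropy is $\ln(a\ell^N)$. Under $p$, the variable $c\ge1$ has mean $1+a/2$, and $u$ has mean $0$ and covariance $\ell^2I/12$. Hence
\begin{equation}\label{eq:box}
F(p)\ge U_1(t,1)+(xr-1)v_x
+\Big(\lambda\ln a-\frac a2\,v_x\Big)
+\Big(\lambda N\ln\ell+\frac{\ell^2}{24}\,x^2\|\sigma\|_F^2\,v_{xx}\Big).
\end{equation}
The right side must stay bounded above as $a\to\infty$ and, separately, as $\ell\to\infty$. So $v_x>0$ and $v_{xx}<0$.

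\medskip\noindent\textbf{Step 2: The maximizer.}
Now $\Sigma$ is positive definite. Since $U_1'(t,\infty)=0$, the function $U_1(t,\cdot)$ lies below a tangent line of slope at most $v_x/2$, so $U_1(t,c)-cv_x\le C-cv_x/2$. Thus $Z<\infty$, and $\bpi^*$ is a bounded density with exponential decay. It belongs to $\mathcal D$, because $z|\ln z|\le C\sqrt z$ for bounded $z$.

By \eqref{eq:piu}, $\lambda\Sigma^{-1}=-x^2v_{xx}\sigma\sigma^\top$ and $\lambda\Sigma^{-1}m=xv_x\sigma\theta$. Comparing with \eqref{eq:H}, we see that $\kappa:=H-\lambda\ln\bpi^*$ does not depend on $(c,u)$. For every $p\in\mathcal D$, the inequality $\ln z\le z-1$ gives
\begin{equation}\label{eq:gibbs}
F(p)=\kappa+\lambda\int_{\{p>0\}}p\ln\frac{\bpi^*}{p}
\le\kappa+\lambda\int_{\{p>0\}}(\bpi^*-p)\le\kappa=F(\bpi^*).
\end{equation}
Equality in the first inequality forces $p=\bpi^*$ a.e.\ on $\{p>0\}$, and equality in the second forces $p>0$ a.e. So $\bpi^*$ is the only maximizer.
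\end{proof}

\begin{remark}[Comparison with the earlier proof]
The sign argument in \cite[Appendix C]{HLLZ} starts from the formula $\sup F=\lambda\ln\int e^{H/\lambda}$, at a point where the integral may still be infinite. That case lies outside \cite[Lemma 13]{JZ}, and its usual proof truncates the Gibbs density and passes to a limit. The four divergent cases come after this. Inequality \eqref{eq:box} replaces all of these steps by the mean and variance of a uniform variable. The partition function of $H$ is never introduced, and the general sign lemma is not needed as a separate result.
\end{remark}

The constant $\kappa$ can be evaluated at $u=0$. Inserting its value in \eqref{eq:hjb} recovers the explicit equation of \cite{HLLZ},
\[
-v_t=xrv_x-\frac{|\theta|^2v_x^2}{2v_{xx}}+\frac\lambda2\ln\det(2\pi\Sigma)+\lambda\ln Z+\sum_{j=1}^Dq_{ij}v(t,x,j).
\]
For $U_1(t,c)=e^{-\rho t}\ln c$, the density \eqref{eq:pic} is their Gamma density, with shape $1+e^{-\rho t}/\lambda$ and rate $v_x/\lambda$.

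\section{Verification without growth conditions}\label{sec:ver}
This section connects Theorem~\ref{thm:main} with the functional $J$. The signs found in Step 1 take the place of a growth assumption. Concavity bounds $v$ from above by an affine function, and monotonicity bounds it from below once a small bank deposit is added to wealth.

\begin{theorem}[Verification theorem]\label{thm:ver}
Let $v$ be a finite-valued solution of \eqref{eq:hjb} such that each $v(\cdot,\cdot,i)$ is continuous on $[0,T]\times(0,\infty)$. For every $\bpi\in\bPi$ and every state with $t<T$,
\begin{equation}\label{eq:gap}
J(t,x,i;\bpi)=v(t,x,i)-\lambda\,\E\int_t^T\KL\big(\bpi_s\,\big\|\,\bpi^*(\cdot\mid s,X(s),\alpha(s))\big)\,ds,
\end{equation}
where $X$ is the wealth under $\bpi$ and both sides may equal $-\infty$. In particular, $V\le v$. If $\bpi^*$ agrees on $\{t<T\}$ with an admissible policy, then that policy is optimal and $V=v$.
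\end{theorem}

Appendix~\ref{app:B} contains the proof.

\begin{remark}[Power utility]
Admissibility of $\bpi^*$ is also assumed in \cite[Theorem 2.10]{HLLZ}, and it is a real restriction. Condition (iv) bounds the trace of $\Sigma$. Since $\sigma$ is bounded, this gives $-x^2v_{xx}\ge\beta$ for some $\beta>0$. Then $v(t,x,i)-\beta\ln x$ is concave in $x$, and letting $t\uparrow T$ shows that $U_2(x)-\beta\ln x$ is concave. For $U_2(x)=x^{1-\gamma}/(1-\gamma)$ with $0<\gamma\ne1$, this would mean $\gamma x^{1-\gamma}\ge\beta$ for all $x>0$, which is false. So under power terminal utility, no solution continuous up to $T$ has an admissible $\bpi^*$. Theorem~\ref{thm:main} and identity \eqref{eq:gap} do not require $\bpi^*$ to be admissible.
\end{remark}

\section{Conclusion}\label{sec:con}
The Gaussian--Gibbs form of the optimal exploratory policy follows from two elementary inequalities. Inequality \eqref{eq:box} gives the signs that make the candidate a density, and \eqref{eq:gibbs} shows that it is the unique maximizer. The same signs yield verification without growth or martingale assumptions. As in the original theorem, the existence of a solution of the HJB equation remains a hypothesis.

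\appendix
\section{Proof of Lemma \ref{lem:D}}\label{app:A}
\begin{proof}
By (iii) and (iv), the values of an admissible policy lie in $\mathcal D$. Conversely, fix $x>0$ and $p\in\mathcal D$, and put $p_n(c,u)=2^{-n}p(2^{-n}c,u)$ for $n\in\mathbb Z$. For all $s$ and $j$, let $\bpi(\cdot\mid s,y,j)$ equal $p_n$ at $y=2^nx$, and interpolate linearly in $y$ between these points. This policy equals $p$ at $y=x$.

Piecewise linearity gives (i) and (ii). The $u$-marginal is a fixed density and the mean of $c$ is proportional to $y$, which gives (iv). Finally, $\psi(z)=z(1+|\ln z|)$ is increasing on $[0,\infty)$. For $2^nx\le y\le2^{n+1}x$ we have $\bpi\le\max(p_n,p_{n+1})$, so
\[
\int\psi(\bpi)\le\int\psi(p_n)+\int\psi(p_{n+1})
\le2\int\psi(p)+(2|n|+1)\ln2\le C(1+|\ln y|).
\]
This gives (iii).
\end{proof}

\section{Proof of Theorem \ref{thm:ver}}\label{app:B}
\begin{proof}
\textbf{Integrability.}
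Write \eqref{eq:sde} as $dX=X(\mu\,ds+\nu\,d\tilde W)$. By (ii) and (iv), $\mu$ and $\nu^2$ are bounded and locally Lipschitz in wealth, and $\nu^2$ is bounded away from zero. The equation for $\ln X$ therefore has bounded, locally Lipschitz coefficients and a unique strong solution. As a stochastic exponential with bounded coefficients, $X$ satisfies $\E\sup_{t\le s\le T}X(s)^k<\infty$ for every real $k$.

If $w(s,y)$ is continuous, and increasing and concave in $y$, then
\[
w(s,y)\le w(s,2)+y\,[w(s,2)-w(s,1)]\le C(1+y).
\]
This applies to $U_1$ and, by Theorem~\ref{thm:main}, to $v$. Together with (iii) and (iv), it shows that $v(s,X(s),\alpha(s))$ and
\[
f(s):=\int\big[U_1(s,c)-\lambda\ln\bpi_s\big]\bpi_s
\]
are bounded above on $[t,T]$ by one integrable random variable. In particular, $J=J(t,x,i;\bpi)$ is well defined in $[-\infty,\infty)$.

\medskip\noindent\textbf{Adding a deposit.}
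For $\varepsilon\ge0$, set
\[
Y(s)=X(s)+\varepsilon e^{\int_t^sr(h,\alpha(h))\,dh},\qquad
\eta=\frac XY,\qquad
p_s(c,u)=\eta(s)^{-N}\bpi_s\big(c,u/\eta(s)\big).
\]
Then $p_s\in\mathcal D$. Since $Y\eta=X$, the process $Y$ satisfies \eqref{eq:sde} with $p_s$ in place of $\bpi_s$. The running reward of $p_s$ is $f+\lambda N\ln\eta$. The drift of $v(s,Y(s),\alpha(s))$ is
\[
L_\varepsilon=v_t+\big[\mu X+r(Y-X)\big]v_x+\tfrac12\nu^2X^2v_{xx}+\sum_{j=1}^Dq_{\alpha(s)j}\,v(s,Y,j),
\]
with the derivatives of $v$ evaluated at $(s,Y(s),\alpha(s))$. At this state, \eqref{eq:hjb} and \eqref{eq:gibbs} give
\begin{equation}\label{eq:g}
g_\varepsilon:=-L_\varepsilon-f-\lambda N\ln\eta
=\lambda\,\KL\big(p_s\,\big\|\,\bpi^*(\cdot\mid s,Y(s),\alpha(s))\big)\in[0,\infty].
\end{equation}
The first expression shows that $g_\varepsilon(s)\to g_0(s)$ as $\varepsilon\downarrow0$, for each $s<T$.

Put $G=\E\int_t^Tg_0\,ds$. The claim is that $J=v(t,x,i)-G$. This is trivial if $J=-\infty$ and $G=\infty$, so assume that at least one of $J$, $G$ is finite. Since $L_\varepsilon$ is pathwise locally bounded on $[t,T)$, \eqref{eq:g} then shows that $f$ and $g_\varepsilon$ are almost surely locally integrable there. For large $n$, let
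\[
\tau_n=\inf\{s\ge t:X(s)\notin(1/n,n)\}\wedge(T-1/n).
\]
Up to $\tau_n$, the values of $v$ and its derivatives along $Y$ are bounded. It\^o's formula with Markovian switching \cite{MY} therefore yields
\begin{equation}\label{eq:ito}
v(t,x+\varepsilon,i)=\E\Big[v(\tau_n,Y(\tau_n),\alpha(\tau_n))+\int_t^{\tau_n}\big(f+\lambda N\ln\eta+g_\varepsilon\big)ds\Big].
\end{equation}
Almost surely, $\tau_n\uparrow T$ and the first term in the expectation tends to $U_2(Y(T))\ge U_2(X(T))$.

\medskip\noindent\textbf{Passing to the limit.}
Suppose $J>-\infty$, so that $\E\int_t^T|f|\,ds<\infty$, and take $\varepsilon>0$. Then $Y$ is bounded below by a positive constant. As $v$ is continuous and increasing in wealth, the first term in \eqref{eq:ito} is bounded below by a constant. Moreover, $g_\varepsilon\ge0$ and $0\le-\ln\eta\le C\varepsilon/X$. Fatou's lemma gives
\[
v(t,x+\varepsilon,i)\ge J+\E\int_t^Tg_\varepsilon\,ds-C\varepsilon .
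\]
Letting $\varepsilon\downarrow0$ and using Fatou's lemma again, we get $v(t,x,i)\ge J+G$. In particular, $G<\infty$.

Suppose $G<\infty$, and take $\varepsilon=0$. The random variable in \eqref{eq:ito} is bounded above by an integrable one, uniformly in $n$. The reverse Fatou lemma gives $v(t,x,i)\le J+G$. In particular, $J>-\infty$.

Thus finiteness of either $J$ or $G$ implies finiteness of both, and the two inequalities prove \eqref{eq:gap}. The remaining assertions follow because the relative entropy is nonnegative and vanishes for $\bpi=\bpi^*$.
\end{proof}

\end{document}
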